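# Spectral Descent Never Saddles in Deep Linear Networks, but Sign Descent Does

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the geometry of an optimizer remove the saddle plateaus of a deep network? Sign gradient flow leaves the saddles of diagonal networks quickly, but the balance equations behind this fact have no analogue for full weight matrices. We answer the question for fully connected linear networks of any depth and any widths, trained on generic least-squares data. We prove that spectral descent, the update underlying Muon, with step size $\eta$ and Gaussian perturbations of size $O(\eta)$, comes arbitrarily close to the global minimum in $T/\eta$ steps as $\eta\to0$. The time $T$ is independent of the accuracy and is uniform over all initializations in a ball, including degenerate saddles. For sign descent the same statement is false, already with $2\times2$ layers. The difference lies in the non-strict saddles: we show that perturbed steepest descent in every norm escapes every strict saddle of an analytic loss in vanishing time.

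## 1 Introduction

Gradient descent slows down near saddle points, and deep networks have many. From a small initialization, a linear network typically learns one singular direction at a time, with a plateau before each (Saxe et al., 2014). The plateaus become arbitrarily long as the initialization shrinks.

Jacobs, Zhou and Burkholz (2026) propose that steeper optimizers do well because they shorten these plateaus. They prove this for deep diagonal networks, where balance equations reduce the dynamics to a mirror flow. They leave non-diagonal models and discrete, stochastic training open.

*Which steepest descent method, if any, passes through all saddles of a non-diagonal network?*

The flow alone cannot decide this. A normalized flow can reach a saddle in finite time, and its solutions may then either wait or continue. The algorithm meanwhile oscillates in the directions it has already learned, and near a degenerate saddle these oscillations dominate the gradient. We show that the matrix sign separates the missing directions from the oscillations, while the entrywise sign need not.

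**Contributions.**

- **Global convergence in bounded time.** Perturbed spectral descent trains a deep linear network from every initialization in $O(1/\eta)$ steps (Theorem 4.1). No balancedness, alignment, whitening or large width is assumed.
- **A separation from sign descent.** With the same perturbations, sign descent can stay at a saddle for $T/\eta$ steps, for every $T$ (Theorem 4.2).
- **Strict saddles in every geometry.** For all norms and all analytic losses, strict saddles cost no time in the limit (Theorem 4.5).
- **A substitute for balance equations.** We use a product identity for the layer gradients, and a potential that grows at constant speed at degenerate saddles (Lemma 4.3, Theorem 4.6).

## 2 Related work

**Deep linear networks.** All local minima are global, but non-strict saddles appear from depth three on (Kawaguchi, 2016). Achour et al. (2024) classify them. Bah et al. (2022) show that gradient flow almost always reaches an optimal matrix of *some* rank. Quantitative guarantees typically need special initializations or large width (Arora et al., 2019; Du and Hu, 2019). Elhishi et al. (2026) study Łojasiewicz exponents for deep factorization. We prove the inequality we need directly, with explicit dependence on the size of the weights.

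**Spectral descent and saddles.** Spectral descent (Carlson et al., 2015) is Muon (Jordan et al., 2024) with exact orthogonalization and no momentum. The idea that it avoids saddle-to-saddle dynamics is not new. Rhee et al. (2026) develop it for matrix factorization. Long et al. (2026) study the dimension dependence of escape, Long (2026) the first saddle, and Jacobs and Burkholz (2026) the effect of small batches. We know of no earlier global result covering all depths and all initializations.

**Noise and normalization.** Perturbed gradient descent escapes strict saddles (Ge et al., 2015; Jin et al., 2017). Murray et al. (2019) bound the time that Euclidean normalized gradient flow spends near a nondegenerate saddle. Selecting solutions of a discontinuous equation by vanishing noise goes back to Bafico and Baldi (1982). We borrow from this literature the idea of working at the scale where drift and noise are comparable (Delarue and Flandoli, 2014).

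## 3 Background: linear networks and perturbed steepest descent

We write $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ may change from line to line.

**Deep linear networks.** Let $\theta=(W_1,\dots,W_L)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$ and $L\ge2$. Up to an additive constant, the least-squares loss is
$$f(\theta)=\tfrac12|P(\theta)-Y|^2,\qquad P(\theta)=W_L\cdots W_1\Sigma,$$
where $\Sigma$ is a square root of the input covariance. We use the standard genericity condition, which does not restrict the hidden widths.

**Assumption 3.1.** $\Sigma$ is invertible, $d_L\le d_0$, and $Y$ has singular values $s_1>\dots>s_{d_L}>0$.

Put $R=Y-P$, $A_j=W_L\cdots W_{j+1}$ and $B_j=W_{j-1}\cdots W_1\Sigma$. The negative gradient $M=-\nabla f$ has layers $M_j=A_j^\top RB_j^\top$. For $I\subseteq\{1,\dots,d_L\}$, let $P_I$ be the part of the singular value decomposition of $Y$ indexed by $I$.

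A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. We call the other critical points of the network that are not global minimizers *non-strict saddles*.

**Theorem 3.2** (Achour et al., 2024, Proposition 1 and Theorem 1 of the arXiv version). *At a non-strict saddle, $P=P_{\{1,\dots,r\}}$ for some $0\le r<\min_jd_j$.*

**Perturbed steepest descent.** For a norm $\|\cdot\|$, consider
$$\theta_{k+1}=\theta_k+\eta O_k+\kappa\eta\,\xi_k,\qquad O_k\in\arg\max_{\|O\|\le1}\langle-\nabla f(\theta_k),O\rangle. \tag{1}$$
The $\xi_k$ are independent standard Gaussian vectors, and ties are broken by any fixed measurable rule.

*Sign descent* uses the entrywise maximum norm. *Spectral descent* uses $\|\theta\|=\max_j\|W_j\|_{\rm op}$, whose dual $\|\cdot\|_*$ is the sum of the nuclear norms. Its usual direction in layer $j$ is $\operatorname{msign}(M_j)$, obtained by replacing the nonzero singular values by one. Unless stated otherwise, $\|\cdot\|$ denotes this norm.

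**Example 3.3.** Some perturbation is necessary. For $f=\frac12(w_1w_2-1)^2$, $\kappa=0$ and $\eta<1$, every point of $(0,\eta)\times(-\eta,0)$ has period two.

## 4 Theory: passing through every saddle

**Theorem 4.1** (Spectral descent never saddles). *Under Assumption 3.1, for every $\rho>0$ there are $T$ and $\kappa_0$ with the following property. For every $\varepsilon>0$ there is $u_0>0$ such that spectral descent satisfies*
$$\mathbb P\big(f(\theta_{\lceil T/\eta\rceil})\le\min f+\varepsilon\big)\ge1-\varepsilon$$
*for all $\|\theta_0\|\le\rho$, all integers $\kappa\ge\kappa_0$ and all $\eta\le u_0/\kappa^2$.*

For fixed $\kappa$, the order $1/\eta$ is optimal, since each step has length of order $\eta$. Gradient descent with the same noise has no such bound. Its limit is gradient flow, which never leaves a critical point. The same failure can occur for sign descent.

**Theorem 4.2** (Sign descent saddles). *Let $L\ge5$, let all widths be two, and let $\Sigma$ be the identity. Put $e=(1,1)^\top/\sqrt2$, $e'=(1,-1)^\top/\sqrt2$ and $Y=ee^\top+s\,e'e'^\top$ with $0<s<1$. Start sign descent within distance $\sqrt\eta$ of $(ee^\top,\dots,ee^\top)$. Then, for every fixed $\kappa,T>0$,*
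$$\max_{k\le T/\eta}\big|f(\theta_k)-s^2/2\big|\to0\quad\text{in probability as }\eta\to0,$$
*although $\min f=0$.*

Proof. The oscillations of the learned direction determine almost all gradient signs, and the resulting updates do not move the missing direction. See Appendix E.

**Between saddles.** Since $A_jB_{j+1}=P$, the layer gradients satisfy
$$M_1^\top M_2^\top\cdots M_L^\top=\Sigma R^\top(PR^\top)^{L-1}. \tag{2}$$
The right side does not depend on how $P$ is factorized. This lets us work without balance equations.

**Lemma 4.3.** *Let $\delta(v)$ be the distance from $v$ to the finite set of values $\frac12|P_I-Y|^2$. Every critical value of $f$ lies in this set. On each sublevel set of $f$,*
$$(1+\|\theta\|)\,\|\nabla f(\theta)\|_*\ge c\,\delta(f(\theta))^{1-1/L}.$$

Proof. Expand (2) around each $P_I$. See Appendix A.

**At saddles.** Set $u=\kappa^2\eta$ with $\kappa$ a positive integer. This is the scale at which drift and noise are comparable.

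**Definition 4.4.** A critical point is *escaped instantly* if it has an open neighborhood $U$ and a threshold $\kappa_0$ such that, for every $t>0$,
$$\lim_{\varepsilon\to0}\ \limsup_{u\to0}\ \sup_{\kappa\ge\kappa_0,\ \theta_0}\mathbb P\big(\theta_k\in U\text{ and }|\nabla f(\theta_k)|<\varepsilon\text{ for all }k\le t/\eta\big)=0.$$

**Theorem 4.5.** *For every norm and every real analytic function $f$, method (1) escapes every strict saddle instantly.*

Proof. A root of the loss decrease grows at constant expected speed. See Appendix B.

**Theorem 4.6.** *Under Assumption 3.1, spectral descent escapes every non-strict saddle instantly.*

Proof. Here the oscillations hide any progress in the loss. We measure progress by the correlation $N$ between the unlearned part of $Y$ and a Schur complement of $P$. The update increases $N$ at a rate proportional to $|\nabla N|$, up to a term that averages out. The signed $L$-th root of $N$ then grows at constant expected speed. See Appendices C and D.

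**Proof of Theorem 4.1.** Let $f_0=\max_{\|\theta\|\le\rho}f$. With $c$ from Lemma 4.3, choose $T$ so that
$$c\int_0^T\frac{dt}{1+\rho+t}>\int_0^{f_0}\delta(v)^{1/L-1}\,dv. \tag{3}$$
This is possible because the right side is finite. The critical points with $f>\min f$ and $\|\theta\|\le\rho+T$ form a compact set. Cover it by finitely many neighborhoods from Theorems 4.5 and 4.6, and let $\kappa_0$ be the largest threshold.

Take any sequence of runs with $u\to0$, $\kappa\ge\kappa_0$ and $\|\theta_0\|\le\rho$, interpolated at times $k\eta$. The drift is bounded and the noise has variance $u$ per unit time, so the paths are tight. By Taylor's formula, every weak limit almost surely satisfies
$$\|\theta(t)\|\le\rho+t,\qquad \frac{d}{dt}f(\theta(t))=-\|\nabla f(\theta(t))\|_*.$$

Suppose that the limiting loss is constant and above $\min f$ on an interval. Then, on some rational subinterval, the path has zero gradient and stays in one covering neighborhood $U$. Staying in $U\cap\{|\nabla f|<\varepsilon\}$ on this subinterval is an open condition on paths. The portmanteau theorem, the Markov property and Definition 4.4 show that the supposed event has probability zero.

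Hence the loss strictly decreases while it exceeds $\min f$. If it did so throughout $[0,T]$, Lemma 4.3 and the substitution $v=f(\theta(t))$ would contradict (3). Thus $f(\theta(T))=\min f$ almost surely, for every weak limit of every such sequence. This is the claim. $\square$

**Remark 4.7.** At depth two all saddles are strict (Kawaguchi, 2016), so the same proof gives Theorem 4.1 for every norm.

## 5 Discussion

On diagonal matrices, the entrywise sign and the matrix sign coincide. For full matrices, it is the matrix sign that keeps the ability to pass through saddles without delay. It gives the missing singular directions a step of order $\eta$ even when their gradient is far smaller than the oscillations elsewhere.

The constants $T$ and $\kappa_0$ depend on the data, the architecture and $\rho$, and we do not claim that this dependence is polynomial. The proof uses exact orthogonalization and a full-rank target. Momentum, Newton–Schulz approximations, weight decay and the non-strict saddles of nonlinear networks remain open.

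## A The gradient inequality

We prove Lemma 4.3. Put $G=(1+\|\theta\|)\|\nabla f\|_*$. From $W_1^\top M_1=\Sigma^{-\top}P^\top R\Sigma^\top$ and $M_LW_L^\top=RP^\top$ we get
$$|P^\top R|+|PR^\top|\le CG. \tag{4}$$
If the left side vanishes, then $YY^\top=PP^\top+RR^\top$ with orthogonal ranges. The range of $P$ is then invariant under $YY^\top$, and $P=P_I$ for some $I$. This identifies the critical values. Since $P$ is bounded on a sublevel set, it remains to treat small $E=P-P_I$.

Use singular bases with $I$ listed first, so that $Y=\operatorname{diag}(Y_1,Y_2)$ and $P_I=\operatorname{diag}(Y_1,0)$. Here $Y_1$ is diagonal and invertible, and $Y_2$ has full row rank. Up to $O(|E|^2)$,
$$PR^\top=\begin{pmatrix}-Y_1E_{11}^\top&E_{12}Y_2^\top-Y_1E_{21}^\top\\0&E_{22}Y_2^\top\end{pmatrix},\qquad P^\top R=\begin{pmatrix}-Y_1E_{11}&E_{21}^\top Y_2-Y_1E_{12}\\0&E_{22}^\top Y_2\end{pmatrix}.$$
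If both displayed matrices vanish, then $E_{11}=0$, $E_{22}=0$ and $E_{21}^\top Y_2Y_2^\top=Y_1^2E_{21}^\top$. The singular values are distinct, so $E_{21}=0$ and then $E_{12}=0$. The linearization is therefore injective, and (4) gives
$$|E|\le CG. \tag{5}$$

The lower right block of $R^\top(PR^\top)^{L-1}$ is $Y_2^\top(E_{22}Y_2^\top)^{L-1}+O(|E|^L)$. By (2) and (5), $|(E_{22}Y_2^\top)^{L-1}|\le CG^L$. Every eigenvalue of $E_{22}Y_2^\top$ is thus $O(G^{L/(L-1)})$. As $|E|^2\le|E|^{L/(L-1)}$, we conclude that
$$\big|f-\tfrac12|P_I-Y|^2\big|=\big|\tfrac12|E|^2-\operatorname{tr}(E_{22}Y_2^\top)\big|\le CG^{L/(L-1)}.\qquad\square$$

## B An escape criterion and strict saddles

In this appendix the norm is arbitrary. Let $\theta^\circ$ be a critical point of an analytic $f$, with value $f^\circ$ and Hessian $H$. By Łojasiewicz's inequality there is $\beta\in(0,\frac12]$ with
$$|f-f^\circ|^{1-\beta}\le C|\nabla f|\quad\text{near }\theta^\circ. \tag{6}$$
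For the network we take $\beta=1/L$, by Appendix A. Put $\varphi(x)=\operatorname{sign}(x)|x|^\beta$.

**Rescaling.** Interpolate (1) by $d\theta=O\,dt+\sqrt u\,dB$, with $O$ constant between iterations. The rescaled path $y_s=(\theta(us)-\theta(0))/u$ satisfies $dy=O\,ds+dB$ for a standard Brownian motion. The iterations lie on a grid of mesh $\kappa^{-2}$, which contains the integers. Times in Appendices B–D are in these units.

We will use the following consequence of Girsanov's theorem and Cauchy–Schwarz. Suppose that an event for the increments over an interval of length $b$ has Wiener measure $\pi$. Then its conditional probability for $y$ lies between $c_b\pi^2$ and $C_b\sqrt\pi$.

A *window* is a run up to a positive integer stopping time, each of whose moments is bounded uniformly in $\theta(0)$, $u$ and $\kappa$. During a window, $\sup|y_s|$ also has bounded moments. So $\theta$ moves a fixed distance with probability $O(u^q)$ for every $q$. We stop windows when they leave a fixed neighborhood of $\theta^\circ$. We omit the contribution of this event, because all gains and normalizations below are at least a fixed power of $u$.

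**Lemma B.1.** *Suppose that, for small $u$ and $\kappa\ge\kappa_0$, there is a function $\mathcal V$ near $\theta^\circ$ with $|\mathcal V|\le C|\nabla f|^\beta$. Suppose also that every point of a fixed neighborhood starts a window that raises $\mathbb E\mathcal V$ by at least $cu$. The function may depend on $u$, but the constants may not. Then $\theta^\circ$ is escaped instantly.*

Proof. Take a smaller neighborhood $U$. Concatenate windows until one ends outside $U\cap\{|\nabla f|<\varepsilon\}$, and let $J$ be their number. Since $\mathcal V$ is bounded, optional stopping gives $\mathbb EJ\le C/u$. The squared displacement of $\theta$ in the last window therefore has mean at most $Cu^2\mathbb EJ\to0$. So the final value of $|\mathcal V|$ has mean at most $C\varepsilon^\beta+o(1)$.

Optional stopping now gives $u\mathbb EJ\le C\varepsilon^\beta+o(1)$. The mean total duration, in the original time, is at most $Cu\mathbb EJ$. Apply Markov's inequality. $\square$

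The next lemma turns an occasional large gain into a gain for $\varphi$.

**Lemma B.2.** *For $\pi>0$ there is $K$ with the following property. Let $\mathbb P(X\ge A)\ge\pi$ and $\mathbb EX_-\le B$, where $B\ge1$ and $A\ge KB$. Then for all $a\in\mathbb R$ and $S>0$,*
$$\mathbb E\varphi(a+SX)-\varphi(a)\ge S(|a|+S)^{\beta-1}.$$
*The right side is at least $cu$ provided that*
$$|a|+S\le C(S/u)^{1/(1-\beta)}. \tag{7}$$

Proof. By homogeneity take $S=1$. Let $\omega(x)=x(|a|+x)^{\beta-1}$. Then $|\varphi(a+x)-\varphi(a)|\asymp\omega(|x|)$, with constants depending only on $\beta$.

Since $\omega$ increases and $\omega(x)/x$ decreases, $\omega(x)\le\omega(B)(1+x/B)$. Since $\omega(x)/x^\beta$ is nondecreasing, $\omega(A)\ge K^\beta\omega(B)$. The expected gain is thus at least $(c\pi K^\beta-2C)\,\omega(B)$, which exceeds $\omega(1)$ for large $K$. $\square$

**Lemma B.3** (Large gradients). *There is $\Lambda\ge1$ such that, from any point near $\theta^\circ$ with $|\nabla f|\ge\Lambda u$, a window of fixed length raises $\mathbb E\varphi(f^\circ-f)$ by at least $cu$.*

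Proof. At the starting point put $S=u|\nabla f|$ and $v=-\nabla f/|\nabla f|$. Let $y^*=\sup_{s\le t}|y_s|$. Each $O_s$ is optimal for a gradient within $Cuy^*$ of the initial one, so $\langle v,O_s\rangle\ge c-Cy^*/\Lambda$. The decrease of $f$ up to time $t$, divided by $S$, is therefore
$$X\ge ct+\langle v,B_t\rangle-C\big(ty^*+(y^*)^2\big)/\Lambda.$$
Choose $t$ large, and then $\Lambda$ large. This gives $\mathbb P(X\ge ct/2)\ge\frac14$ and $\mathbb EX_-\le1+\sqrt t$. Condition (7) for $a=f^\circ-f$ follows from (6) and $S\le|\nabla f|^2$. Apply Lemma B.2. $\square$

For small gradients we replace the potential by a limiting polynomial.

**Lemma B.4** (Escape along a cone). *Let $p$ be a polynomial of degree $k\ge1$ with $p(0)=0$, whose top homogeneous part takes a positive value. Let $(x_i)$ be adapted, with $x_0=0$. Assume that:*

1. *each conditional moment of $|x_{i+1}-x_i|$ is uniformly bounded;*
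2. *$\mathbb E[p(x_{i+1})-p(x_i)\mid\mathcal F_i]\ge c|\nabla p(x_i)|-C\sum_{l\ge2}|\nabla^lp(x_i)|$;*
3. *for some $C_0$, $\mathbb P(|x_1-x|\le C_0)>0$ for every $x$.*

*Then there are $a,\pi>0$ such that, for all large $t$,*
$$\mathbb P\big(p(x_t)\ge at^k\big)\ge\pi,\qquad \mathbb E\,p(x_t)_-\le Ct^{k-1/2}.$$

Proof. Replacing $p$ by its top part changes $p(x_t)$ by $O(t^{k-1})$ in $L^1$. It also preserves assumption 2, with error term $\epsilon(x)=C(k-1)(1+|x|)^{k-2}$. So assume that $p$ is homogeneous.

Write $p(x_i)=h_i+e_i$, where $h_1=p(x_1)$ and
$$h_{i+1}-h_i=\mathbb E[p(x_{i+1})-p(x_i)\mid\mathcal F_i]+\epsilon(x_i)\ge c|\nabla p(x_i)|.$$
Then $e_i$ is a martingale minus a sum of error terms. Assumption 1 and Doob's inequality give $\mathbb E\max_{i\le n}e_i^2\le Cn^{2k-1}$. The same bound holds conditionally on $\mathcal F_1$ when $|x_1|\le2n$. Since $h$ is nondecreasing, the second conclusion follows.

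Fix a unit vector $v$ with $p(v)>0$. For a large $n_0$, condition on $|x_1-n_0v|\le C_0$, which has positive probability. Apply Chebyshev's inequality on dyadic ranges of $n=n_0+i$, to $e_i$ and to the martingale part of $x_i$. The failure probability on each range is $O(n^{-1/2})$. So, with conditional probability at least $\frac12$,
$$|e_i|\le(n_0+i)^{k-1/4}\quad\text{and}\quad|x_i|\le C_1(n_0+i)\qquad\text{for all }i\ge1,$$
where $C_1$ does not depend on $n_0$.

By Łojasiewicz's inequality and homogeneity, $|\nabla p|\ge c|p|^\alpha$ on the ball of radius $C_1$, for some $\alpha<1$. We claim that $h_i\ge2a(n_0+i)^k$ for all $i$, if $a$ is chosen small and then $n_0$ large. This holds for $i=1$. If it holds for $i$, then $p(x_i)\ge an^k$ with $n=n_0+i$. Consequently,
$$h_{i+1}-h_i\ge ca^\alpha n^{k-1}\ge2a\big((n+1)^k-n^k\big).$$
This proves the claim and the first conclusion. $\square$

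We apply Lemma B.4 to weak limits of chains that satisfy its assumptions uniformly, with functions $p_n\to p$ of uniformly polynomial growth. Assumption 1 gives tightness and uniform integrability. Hence a limit inherits assumptions 1–3 in its natural filtration. Its conclusions, with $a$ and $\pi$ halved, then hold for $p_n$ and the $n$-th chain when $t$ is fixed and $n$ is large.

**Proof of Theorem 4.5.** Use $\mathcal V=\varphi(f^\circ-f)$ in Lemma B.1. By Lemma B.3, only points with $|\nabla f|<\Lambda u$ need windows. If these did not exist, there would be such points $\theta^n\to\theta^\circ$, with $u_n\to0$, from which every fixed length $t\le n$ gains less than $u_n/n$.

Along a subsequence, the functions
$$p_n(x)=\big(f(\theta^n)-f(\theta^n+u_nx)\big)/u_n^2$$
converge to a quadratic $p$. Its top part $-\frac12\langle Hx,x\rangle$ takes a positive value.

Take $x_i=y_i$. Taylor's formula and the optimality of $O$ show that the mean increment of $p_n$ is at least $c|\nabla p_n(x_i)|-C$. This gives assumption 2, since $\nabla^2p$ is a nonzero constant. Assumptions 1 and 3 hold because the drift is bounded.

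By (6), condition (7) holds with $S=u_n^2$. Lemmas B.4 and B.2 give a fixed $t$ that gains at least $cu_n$ for large $n$. This is a contradiction. $\square$

## C A normal form at non-strict saddles

Fix a non-strict saddle $\theta^\circ$ of the network, with $r$ as in Theorem 3.2. We use the block notation of Appendix A. For $r=0$, the blocks of size $r$ are empty.

**Separating the learned directions.** For $1\le j\le L$, let $\Phi_j$ be the first $r$ columns of $B_{j+1}$, and let $\Psi_j$ be the first $r$ rows of $A_j$. Then $\Psi_j\Phi_j=P_{11}$ is invertible near $\theta^\circ$. Let $\Gamma_j$ consist of $\Phi_j$ followed by a basis of $\ker\Psi_j$ that depends smoothly on $\Psi_j$. At the two ends take
$$\Gamma_L=\begin{pmatrix}P_{11}&0\\P_{21}&\mathrm{Id}\end{pmatrix},\qquad\Gamma_0=\Sigma G_0,\qquad G_0=\begin{pmatrix}\mathrm{Id}&-P_{11}^{-1}P_{12}\\0&\mathrm{Id}\end{pmatrix}.$$
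Each layer respects these splittings. Hence $W_j\Gamma_{j-1}=\Gamma_j\operatorname{diag}(\mathrm{Id},V_j)$ for smooth matrix functions $V_j(\theta)$, and
$$V_L\cdots V_1=P_{22}-P_{21}P_{11}^{-1}P_{12}.$$
Define
$$\mathcal N(V)=\langle Y_2,V_L\cdots V_1\rangle,\qquad N(\theta)=\mathcal N(V(\theta)),\qquad D=f-f^\circ+N.$$
Also put $a_j=V_L\cdots V_{j+1}$, $b_j=V_{j-1}\cdots V_1$ and $w=\max_j|a_j||b_j|$.

Let $\hat R=\Gamma_L^\top RG_0^{-\top}$. The differential of the Schur complement is $(\Gamma_L^{-1}\,dP\,G_0)_{22}$. Therefore
$$M_j=\Gamma_j^{-\top}\begin{pmatrix}\hat R_{11}&\hat R_{12}b_j^\top\\a_j^\top\hat R_{21}&a_j^\top\hat R_{22}b_j^\top\end{pmatrix}\Gamma_{j-1}^\top,\qquad\nabla_jN=\Gamma_j^{-\top}\begin{pmatrix}0&0\\0&a_j^\top Y_2b_j^\top\end{pmatrix}\Gamma_{j-1}^\top. \tag{8}$$
Direct expansion gives $\hat R_{11}=-Y_1E_{11}+O(|E|^2)$ and $\hat R_{22}=Y_2-E_{22}$. The blocks $\hat R_{12}$ and $\hat R_{21}$ are $O(|E|)$.

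**Lemma C.1.** *The following hold near $\theta^\circ$.*

*(a) $|\nabla N|\asymp|\nabla\mathcal N|$ and $|N|\le C|\nabla N|^{L/(L-1)}$.*

*(b) $D$ is a smooth function of $P$ with a nondegenerate minimum $0$ at $E=0$. Moreover, $\sqrt D+|\nabla N|\le C|\nabla f|$.*

*(c) $w\le C(|\nabla\mathcal N|+|\nabla^2\mathcal N|)$.*

*(d) At $\theta^\circ$ we have $w=0$ and $\nabla^2N=0$. For every $y$, each layer of $Hy$ has rank at most $r$. For every $x$, there is $y$ with $dV(\theta^\circ)y=x$ and $dP(\theta^\circ)y=0$.*

Proof. (a) The first claim follows from (8). As in (2), the product of the transposed layer gradients of $\mathcal N$ is $Y_2^\top(V_L\cdots V_1Y_2^\top)^{L-1}$. Bound the trace by the eigenvalues, as in Appendix A.

(b) We have $D=\frac12|E|^2-\langle Y_2,E_{21}P_{11}^{-1}E_{12}\rangle$. Its quadratic part is positive definite because $s_{r+1}<s_r$. Now use (5) and $\nabla N=\nabla D-\nabla f$.

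(c) Since $Y_2$ has full row rank, $|a_1|\le C|\partial_1\mathcal N|$. For the same reason, $|a_j|\,|V_{j-1}\cdots V_2|\le C|\partial_1\partial_j\mathcal N|$ for $j\ge2$. Finally, $V_1$ is bounded.

(d) Freeze the matrices $\Gamma_j$ at $\theta^\circ$, and perturb each $W_j$ by $\Gamma_j\operatorname{diag}(0,x_j)\Gamma_{j-1}^{-1}$. This leaves all $\Phi_i,\Psi_i$ unchanged and adds $x$ to $V$. Along these perturbations,
$$P=\operatorname{diag}(Y_1,V_L\cdots V_1),\qquad f-f^\circ=-\mathcal N+\tfrac12|V_L\cdots V_1|^2.$$
At $\theta^\circ$, part (b) gives $\nabla\mathcal N=0$, so $a_1=0$. The Hessian in $x$ is positive semidefinite and its $(x_1,x_1)$ block vanishes. Hence its $(x_1,x_j)$ blocks vanish too, that is, $\partial_1\partial_j\mathcal N=0$. By the proof of (c), $w=0$. So $P$ does not change to first order, which proves the last claim.

The Hessian in $x$ now equals $-\nabla^2\mathcal N$. It has trace zero because $\mathcal N$ is multilinear, so it vanishes. Thus $\nabla^2N=0$.

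Finally, differentiate the first formula in (8) at $\theta^\circ$, where its middle factor is zero. The lower right block has derivative zero. For each $j$, either $a_j=0$ or $b_j=0$. So the derivative of the middle factor has at most $r$ nonzero rows or at most $r$ nonzero columns. $\square$

**The role of the matrix sign.** Put $\zeta=\sqrt D/u$. For $\lambda\ge1$, let
$$\mathcal G_\lambda=\{\zeta\le\lambda,\ \sigma_{\min}(\hat R_{11})\ge u/\lambda\}.$$
For $r=0$ the second condition is void.

**Lemma C.2.** *Let $O$ be a spectral descent direction at a point of $\mathcal G_\lambda$. Let each layer of $O'$ be a partial isometry of rank at most $r$, and put $\gamma=(\|M\|_*-\langle M,O'\rangle)/u$. Then*
$$\langle\nabla N,O-O'\rangle\ge(c_\lambda-C_\lambda\sqrt\gamma)\,|\nabla N|-C_\lambda uw.$$

Proof. Split $M_j=Z_j+F_j$, where
$$F_j=\Gamma_j^{-\top}\operatorname{diag}\!\big(0,\ a_j^\top(\hat R_{22}-\hat R_{21}\hat R_{11}^{-1}\hat R_{12})b_j^\top\big)\Gamma_{j-1}^\top.$$
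On $\mathcal G_\lambda$, both $\hat R_{21}\hat R_{11}^{-1}$ and $\hat R_{11}^{-1}\hat R_{12}$ are bounded by $C_\lambda$. Block elimination in (8) shows that $Z_j$ has rank $r$ and
$$\sigma_r(Z_j)\ge c_\lambda u,\qquad\sigma_{r+1}(M_j)\ge c_\lambda\min(u,|F_j|),\qquad|F-\nabla N|\le C_\lambda uw. \tag{9}$$
Let $\Pi_j$ and $\Pi_j'$ project onto the orthogonal complements of the column and row spaces of $Z_j$. By the same bounds, these two spaces make angles at least $c_\lambda$ with the column and row spaces of $\nabla_jN$. So $|\Pi_j\nabla_jN\,\Pi_j'|\ge c_\lambda|\nabla_jN|$.

Let $\bar O_j=\operatorname{msign}(Z_j)$. The subgradient inequality for the nuclear norm gives
$$\langle F_j,O_j\rangle\ge\|M_j\|_*-\|Z_j\|_*\ge\langle F_j,\bar O_j\rangle+\|\Pi_jF_j\Pi_j'\|_*.$$
Hence $\langle\nabla N,O-\bar O\rangle\ge c_\lambda|\nabla N|-C_\lambda uw$.

It remains to show that $|\bar O-O'|^2\le C_\lambda\gamma$. For this we may assume that $\gamma$ is small. Von Neumann's trace inequality gives $u\gamma\ge\sigma_{r+1}(M_j)$, so $|F|\le C_\lambda u\gamma$ by (9). Since $\|O_j'\|_{\rm op}\le1$ and $|O_j'|^2\le r$,
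$$\tfrac12\sigma_r(Z_j)\,|\bar O_j-O_j'|^2\le\|Z_j\|_*-\langle Z_j,O_j'\rangle\le u\gamma+2\|F_j\|_*\le C_\lambda u\gamma.$$
The first bound in (9) finishes the proof. $\square$

## D Escape from non-strict saddles

Take $\Lambda$ from Lemma B.3. By Lemma C.1(b), there is $\Lambda_0\ge1$ such that $|\nabla f|\ge\Lambda u$ whenever $|\nabla N|>\Lambda_0u$ or $\zeta>\Lambda_0$.

Since $\nabla D=\nabla f+\nabla N$, Taylor's formula over one unit of time gives
$$\mathbb E\zeta_1^2\le\zeta_0^2-c\zeta_0+C(1+|\nabla N|/u), \tag{10}$$
with $\nabla N$ evaluated at the start. By Jensen's inequality we can fix $\Lambda_1\ge\Lambda_0$ such that
$$\mathbb E\zeta_1\le\zeta_0-c\qquad\text{if }\zeta_0>\Lambda_1\text{ and }|\nabla N|\le2\Lambda_0u. \tag{11}$$

A *block* starts at a point with $\zeta\le\Lambda_1$ and $|\nabla N|\le2\Lambda_0u$. It ends at the first integer time $\tau\ge b$ at which $\zeta\le\Lambda_1$ or $|\nabla N|>2\Lambda_0u$. The integer $b$ is chosen below. For $i=1,2$, put
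$$S_i(\theta)=\sum_{l=i}^Lu^l\,|\nabla^l\mathcal N(V(\theta))|.$$

**Lemma D.1** (Averaging). *There is $b$ such that the following holds for starting points $\theta$ close to $\theta^\circ$, small $u$ and large $\kappa$. Every block is a window, and it raises $\mathbb EN$ by at least $u|\nabla N(\theta)|-CS_2(\theta)$.*

Proof. Constants without the subscript $b$ do not depend on $b$. The notation $o(1)$ refers to $\theta\to\theta^\circ$, $u\to0$ and $\kappa\to\infty$, with $b$ and $\lambda$ fixed. Write $\operatorname{Av}(\cdot)=\frac1b\mathbb E\int_0^b(\cdot)\,ds$, where functions of the weights are evaluated at the last iteration before $s$.

*Step 1: the length of a block.* Since $\nabla^2N(\theta^\circ)=0$, we have $\mathbb E|\nabla N|/u\le2\Lambda_0+o(1)$ on $[0,b]$. Summing (10) gives
$$\mathbb E\zeta_b^2+c\sum_{i<b}\mathbb E\zeta_i\le Cb.$$
As $\sqrt D$ is Lipschitz, the increments of $\zeta$ have uniformly Gaussian tails. By (11), $\tau$ has exponential tails (Hajek, 1982), so a block is a window. Optional stopping gives $\mathbb E(\tau-b)\le C\,\mathbb E\zeta_b\le C\sqrt b$.

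*Step 2: conditioning.* The map $\hat R_{11}$ is a submersion at $\theta^\circ$, as one sees by multiplying $W_L$ from the left. Over one unit of time, the increment of $\hat R_{11}/u$ is thus a fixed surjective linear image of the increment of $y$, up to $o(1)$ in probability.

A Gaussian matrix with fixed nondegenerate covariance and arbitrary mean has $\mathbb P(\sigma_{\min}\le x)\le Cx$ (Sankar et al., 2006). The Girsanov bound and Step 1 therefore give
$$\operatorname{Av}\mathbf 1_{\mathcal G_\lambda^c}\le C\lambda^{-1/2}+1/b+o(1). \tag{12}$$

*Step 3: a symmetric comparison process.* Use the same Brownian motion and the same grid to define
$$dy'=O'\,ds+dB,\qquad y_0'=0,\qquad O'=\operatorname{msign}(m').$$
Here $m'$ is $-Hy'$ at the last grid point, and the matrix sign acts layerwise. This rule is odd in $B$, so $\mathbb EO_s'=0$. By Lemma C.1(d), $O'$ is admissible in Lemma C.2.

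Let $g=\nabla N(\theta)/u$ and $v=g/|g|$. If $g=0$, let $v$ be any unit vector. Put
$$\mu=\operatorname{Av}\langle v,O\rangle=\operatorname{Av}\langle v,O-O'\rangle.$$
By Lemma C.1(b,d), $H=\nabla^2D(\theta^\circ)$ has the same range as $dP(\theta^\circ)^\top$. Since $\zeta\le\Lambda_1$, it follows that $\nabla D(\theta)/u=H\bar y+o(1)$ for some $|\bar y|\le C$.

Set $\Delta=\bar y+y-y'$. Taylor's formula gives $H\Delta=g-M/u+m'+o(1)$ in $L^1$. The noise cancels in $\Delta$, and $\langle m',O-O'\rangle\le0$. Thus
$$\frac d{ds}\tfrac12\langle H\Delta,\Delta\rangle=\langle H\Delta,O-O'\rangle\le\langle g,O-O'\rangle-\gamma+o(1).$$
Integrating and using $H\succeq0$, we obtain
$$\operatorname{Av}\gamma\le C/b+|g|\mu+o(1). \tag{13}$$

*Step 4: positive drift.* Put $\mathcal E=S_2(\theta)+u^2|\nabla N(\theta)|$. Since $\mathcal N$ is a polynomial and $V$ is smooth, Lemma C.1(a,c) gives
$$u|\nabla N(\theta+uy)-\nabla N(\theta)|+u^2w(\theta+uy)\le C\mathcal E\,(1+|y|)^L. \tag{14}$$
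Fix $\lambda_0$ so that the first term of (12) is at most $\frac14$, and let $\lambda\ge\lambda_0$. Apply Lemma C.2 on $\mathcal G_{\lambda_0}$ and on $\mathcal G_\lambda\setminus\mathcal G_{\lambda_0}$. Elsewhere, use that $O-O'$ is bounded. With (12) and (14), this yields
$$u|\nabla N(\theta)|\,\mu\ge u|\nabla N(\theta)|\Big(\tfrac34c_{\lambda_0}-C\lambda^{-1/2}-C/b-C_\lambda\sqrt{\operatorname{Av}\gamma}-o(1)\Big)-C_{b,\lambda}\mathcal E.$$

Choose $\lambda$ large, and then $\mu_0>0$ small. If $\mu\le\mu_0$, then (13) and $|g|\le2\Lambda_0$ make the bracket at least $c_{\lambda_0}/4$ for all large $b$. So, whether or not $\mu\le\mu_0$,
$$u|\nabla N(\theta)|\,\mu\ge cu|\nabla N(\theta)|-C_b\mathcal E.$$
Finally, $\mathbb Ey_\tau=\mathbb E\int_0^\tau O\,ds$. By (14) and Step 1, the mean gain of $N$ over the block is at least
$$(cb-C\sqrt b)\,u|\nabla N(\theta)|-C_b\mathcal E.$$
Fix $b$ large. For small $u$, the term $u^2|\nabla N|$ in $\mathcal E$ is absorbed. $\square$

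**Proof of Theorem 4.6.** Let $\mathcal K=\{\zeta\le\Lambda_1,\ |\nabla N|\le\Lambda_0u\}$. We apply Lemma B.1 to
$$\mathcal V=\begin{cases}\varphi(N)&\text{on }\mathcal K,\\ \varphi(N-D)=\varphi(f^\circ-f)&\text{off }\mathcal K.\end{cases}$$
The bound $|\mathcal V|\le C|\nabla f|^\beta$ follows from Lemma C.1. Since $D\ge0$, we have $\mathcal V\ge\varphi(f^\circ-f)$ everywhere. So Lemma B.3 provides windows for all starting points off $\mathcal K$.

From a point of $\mathcal K$, run $t$ consecutive blocks. Abort if a block ends with $|\nabla N|>2\Lambda_0u$. Suppose that these windows do not meet the requirement of Lemma B.1. Then there are $u_n\to0$, $\kappa_n\to\infty$ and starting points $\theta^n\to\theta^\circ$ in $\mathcal K$ for which every $t\le n$ gains less than $u_n/n$. For fixed $t$, the probability of aborting tends to zero, because $\nabla^2N(\theta^\circ)=0$.

*The limiting polynomial.* Put $S=S_1(\theta^n)$ and
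$$p_n(x)=\big(\mathcal N(V(\theta^n)+u_nx)-N(\theta^n)\big)/S.$$
Since $r<\min_jd_j$, the tensor $\nabla^L\mathcal N$ is a nonzero constant, and $S\ge cu_n^L$. Together with Lemma C.1(a), this gives (7) for $a=N(\theta^n)$.

By the normalization, a subsequence of $p_n$ converges to a nonzero polynomial $p$ with $p(0)=0$. Let $k$ be its degree. Each variable has degree at most one in $p$. So the top part of $p$ has Gaussian mean zero and takes a positive value.

*The chain.* Let $x_i$ be the change of $V$ after $i$ blocks, divided by $u_n$. Lemma D.1 gives assumptions 1 and 2 of Lemma B.4 in the limit.

For assumption 3, fix $x$ and take the vector $y^\circ$ that Lemma C.1(d) provides for it. By the Girsanov bound, the probability that $|y_b-y^\circ|\le1$ is bounded below in $n$. On this event $\zeta_b\le C+o(1)$, with $C$ independent of $x$, because $dP(\theta^\circ)y^\circ=0$. By (11), the rest of the block has bounded mean length. Hence $|x_1-x|\le C_0$ with conditional probability at least $\frac12$, with $C_0$ independent of $x$.

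*The cost of ending off $\mathcal K$.* At the end of the window, $\mathcal V=\varphi(N(\theta^n)+SX)$ with
$$X=p_n(x_t)-\mathbf 1_{\mathcal K^c}D/S.$$
A block that ends off $\mathcal K$ ends with $|\nabla N|>\Lambda_0u_n$. Therefore
$$\mathbf 1_{\mathcal K^c}D/S\le\zeta^2u_n|\nabla N|/S\le C\zeta^2|\nabla p_n(x_t)|.$$
Here $\zeta\le\Lambda_1$ unless the window aborts, and all moments are bounded in $n$. So the mean of this cost is at most $Ct^{k-1}+o(1)$.

Lemma B.4 now gives, for large fixed $t$ and then large $n$,
$$\mathbb P(X\ge at^k/4)\ge\pi/4,\qquad\mathbb EX_-\le Ct^{k-1/2}.$$
By Lemma B.2 this window gains at least $cu_n$, a contradiction. $\square$

## E A saddle that holds sign descent

We prove Theorem 4.2. Constants may depend on $\kappa$ and $T$. Write $W_j^{ab}$ for the entries of $W_j$ in the basis $(e,e')$. Let $\nu$ be the largest absolute value of an entry with $(a,b)\ne(1,1)$, and put $E=P-ee^\top$.

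We work in the region where all $W_j^{11}$ lie in a fixed interval $[c,C]$, and $\nu$ and $|E|$ are small. Formula (8) and Lemma C.1(a,b) hold uniformly there. We can choose each $\Gamma_j$ within $O(\nu)$ of a positive diagonal matrix, and then $V_j=O(\nu)$.

**Which entries move.** By (8),
$$|e'^\top M_j|\le C(\nu|E|+\nu^{L-1})\ \text{ for }j<L,\qquad|M_je'|\le C(\nu|E|+\nu^{L-1})\ \text{ for }j>1.$$
Call a point *exceptional* if some entry of some $M_j$, in the standard basis, has absolute value at most $\sqrt2$ times this bound.

At any other point, $\operatorname{sign}(M_j)$ has equal rows for $j<L$ and equal columns for $j>1$. So, among the entries counted by $\nu$, only $W_1^{12}$ and $W_L^{21}$ receive a drift. These two are controlled by $E$ and the others, because
$$E_{12}=A_1^{11}W_1^{12}+A_1^{12}W_1^{22},\qquad E_{21}=W_L^{21}B_L^{11}+W_L^{22}B_L^{21},$$
and $A_1^{11},B_L^{11}\ge c$. Define
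$$n_k=\eta^{0.49}+\eta\cdot\#\{i\le k:\theta_i\text{ is exceptional}\}.$$
Let $\tau$ be the first $k$, capped at $\lceil T/\eta\rceil+1$, at which one of three events occurs:
$$\Big|\kappa\eta\sum_{i<k}\xi_i\Big|>\eta^{0.49},\qquad|E_k|>\eta^{0.49},\qquad n_k>\eta^{0.4}.$$
By induction, the iterates before $\tau$ remain in the region and satisfy $\nu_k\le Cn_k$. Indeed, the entries $W_j^{11}$ are bounded by $2+2T$, move in small steps, and have product $1+o(1)$. We now show that each of the three events stops the run with probability tending to zero.

**The noise and the residual.** For the first event, use Doob's inequality. For the second, note that $|\nabla N|\le C\nu^{L-1}\le C\eta$ before $\tau$. As in (10), it follows that
$$\mathbb E[D_{k+1}-D_k\mid\mathcal F_k]\le-c\eta|E_k|+C\eta^2.$$
Since $D_0\le C\eta$, the maximal inequality for nonnegative supermartingales bounds the probability of the second event by $C\eta^{0.02}$. Summation also gives $\mathbb E\sum_{k<\tau}|E_k|\le C$.

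**Exceptional steps.** When $\nu=0$,
$$M_j=\Big(1-\prod_iW_i^{11}\Big)\Big(\prod_{i\ne j}W_i^{11}\Big)ee^\top.$$
So every standard entry of $M_j$ has gradient bounded away from zero in the region.

Let $\ell=\sqrt{\log(1/\eta)}$. Except with probability $\eta^{10}$, we have $|\xi_k|\le C\ell$. In that case each entry of $M_j(\theta_{k+1})$ is within $C\eta^2\ell^2$ of a conditionally Gaussian variable with standard deviation at least $c\eta$. Also $|E_{k+1}|\le|E_k|+C\eta\ell$ and $\nu_{k+1}\le Cn_k$.

Since $L\ge5$, we have $n_k^{L-2}\le\eta$. Thus, for $k<\tau$,
$$\mathbb P(\theta_{k+1}\text{ is exceptional}\mid\mathcal F_k)\le Cn_k\,(|E_k|/\eta+\ell).$$
An exceptional step increases $\log n_k$ by at most $\eta/n_k$. Therefore
$$\mathbb E\log(n_\tau/n_0)\le C\,\mathbb E\sum_{k<\tau}(|E_k|+\eta\ell)\le C\ell.$$
The third event requires $\log(n_\tau/n_0)\ge c\ell^2$, so its probability is $O(1/\ell)$.

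Hence, with probability tending to one, $|E_k|\le\eta^{0.49}$ for all $k\le T/\eta$. Since $f=s^2/2$ at $E=0$, the theorem follows. $\square$
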